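# Counting subsamples: a short proof of the risk–complexity bound of the scenario approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** Garatti and Campi proved that the risk of a decision made by a consistent rule from i.i.d. scenarios can be bounded, with high confidence, in terms of its complexity, even for degenerate problems. Their proof and its later simplifications attach one distinguished subsample to each sample and follow it as the sample size varies. We prove the same theorem, with the same assumptions and the same bound, without making any such selection. Every subsample that reproduces the decision receives a weight of mean at most one, a small complexity forces many subsamples to reproduce the decision, and Markov's inequality concludes. The argument needs no tie-breaking, no separate treatment of atoms, no recursion and no duality. Under the same assumptions, it also gives a data-dependent bound that is never larger than the original one and is strictly smaller on every sample with more than one support set.

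*Keywords:* Scenario Approach, Risk Certification, Degeneracy, Sample Compression, Markov's Inequality.

## 1. INTRODUCTION AND PROBLEM STATEMENT

In the scenario approach, a single set of observations, the "scenarios", serves both to make a decision and to certify how it will fare on future observations. The first certificates concerned convex programs and depended on the number of optimization variables, Calafiore and Campi (2005, 2006); Campi and Garatti (2008). The wait-and-judge theory, Campi and Garatti (2018); Garatti and Campi (2019), replaced this number by one that is read off the data, at the price of a non-degeneracy assumption. That assumption was removed in Garatti and Campi (2021), whose main theorem is the subject of this note.

We adopt the framework of that paper. Decisions belong to an arbitrary set $\mathcal Z$, and scenarios are drawn independently from a probability space $(\Delta,\mathcal D,\mathbb P)$, with $\mathbb P$ unknown. Each $\delta\in\Delta$ comes with a set $\mathcal Z_\delta\subseteq\mathcal Z$, whose members are called *suitable* for $\delta$. A decision rule is a family of maps $M_m:\Delta^m\to\mathcal Z$, $m=0,1,\ldots$, subject to the following condition.¹

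**Assumption 1** (consistency). Let $m,n\ge0$, let $\delta_1,\ldots,\delta_{m+n}\in\Delta$, and write $z=M_m(\delta_1,\ldots,\delta_m)$. Then:

(i) reordering $\delta_1,\ldots,\delta_m$ does not affect $z$;

(ii) $M_{m+n}(\delta_1,\ldots,\delta_{m+n})=z$ whenever $z$ is suitable for each of $\delta_{m+1},\ldots,\delta_{m+n}$;

(iii) $M_{m+n}(\delta_1,\ldots,\delta_{m+n})\ne z$ whenever $z$ is unsuitable for at least one of them. □

**Example 1** (a non-convex program). Take $\mathcal Z=[0,\infty)$, $\Delta=\mathbb R$ and $\mathcal Z_\delta=\{z\ge 0:|z-\delta|\ge1\}$. Let $M_m$ return the smallest $z\ge0$ that is suitable for all $m$ scenarios. The order of the scenarios is immaterial, and the minimizer survives the addition of constraints exactly when it satisfies them. Hence Assumption 1 holds. □

From now on, $N\ge1$ is the number of available scenarios and $z_N^*=M_N(\delta_1,\ldots,\delta_N)$. For $I\subseteq\{1,\ldots,N\}$, we write $z_I$ for the decision that $M_{|I|}$ makes from the scenarios $\delta_i$, $i\in I$.

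**Definition 1** (risk). The risk of a decision $z$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$. □

**Definition 2** (support set and complexity). A possibly empty set $I\subseteq\{1,\ldots,N\}$ is *reproducing* if $z_I=z_N^*$. A *support set* is a reproducing set that stops being reproducing when any one of its elements is deleted. The *complexity* $s_N^*$ is the least cardinality of a support set. □

Non-degeneracy, which is not assumed here, asks that the support set be almost surely unique. It fails even in very simple problems. In Example 1, the sample $(0.2,\,0.4,\,1.8)$ gives $z_3^*=2.8$ and has the two support sets $\{1,3\}$ and $\{2,3\}$, as do all nearby samples.

The result to be proved is Theorem 1 of Garatti and Campi (2021).

**Theorem 1** (Garatti and Campi). Let Assumption 1 hold and let $\beta\in(0,1)$. For $k=0,\ldots,N-1$, denote by $\epsilon(k)$ the only $v\in(0,1)$ such that

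$$
\binom Nk(1-v)^{N-k}=\frac\beta N\sum_{m=k}^{N-1}\binom mk(1-v)^{m-k},\tag{1}
$$

and put $\epsilon(N)=1$. Then, whatever $\mathbb P$ is,

$$
\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\beta.\tag{2}
$$

□

As its authors observe, equation (1) can be rewritten as $\Psi_k(v)=1/\beta$, where

$$
\Psi_k(v)=\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}\,(1-v)^{m-N}.\tag{3}
$$

This function is continuous and strictly increasing on $[0,1)$, is at most $1$ at $v=0$, and diverges as $v\to1$. Thus $\epsilon(k)$ is well defined. Negative powers of $0$ are read as $+\infty$ throughout.

The original proof attaches an auxiliary uniform variable to every scenario, in order to remove atoms and to break ties among support sets. It then formulates a linear program over measures and passes to its dual; see also Garatti and Campi (2024), and Campi and Garatti (2023) for a version concerning compression functions. The simplest earlier proof known to us is that of Paccagnan and Tirlea (2026), which treats the compression version and avoids duality. It partitions the samples according to which subsample is the compression, uses exchangeability to obtain a triangular array of probabilities, and combines an inequality along the rows with a recursion along the columns. Atoms are excluded at first and handled in an appendix. To deduce Theorem 1 from it, one must still build a compression function by choosing coherently among the support sets. Calafiore (2027) extends the bound to nested families of tests, by reducing to a single compression and allotting a share $\beta/N$ of the error probability to each smaller sample size.

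All these proofs follow one selected subsample across sample sizes, and this is what makes ties and atoms troublesome. The proof in Section 2 instead counts *all* the reproducing sets. Only a lower bound on their number is needed, so additional support sets do no harm. The ratio $\binom mk/\binom Nk$ in (3) then has a direct meaning: it is the fraction of the sets of size $m$ that contain a given set of size $k$.

The ingredients have precedents. Conditioning on a subsample and treating the other observations as a test set goes back to Littlestone and Warmuth (1986). Bousquet et al. (2020) and Hanneke and Kontorovich (2021) apply this to supersets of a compression set, within a union bound. Berger (2025) gives an elementary bound without non-degeneracy for a prescribed compression size. Closest to our count is the identity (8) of Calafiore (2026), a relative of the sampling lemma of Gärtner and Welzl (2001), which is obtained by deleting one scenario at random and corresponds to the case $m=N-1$ below. Averaging non-negative variables of mean at most one and applying Markov's inequality is the standard way of combining e-values, Vovk and Wang (2021). Our equal weighting of the sample sizes is the dual solution of Garatti and Campi. What this note adds is the observation that a single average over all subsamples yields (2) exactly.

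Keeping the exact count, rather than its lower bound, gives a refinement.

**Proposition 1** (degeneracy lowers the bound). Let Assumption 1 hold and let $\beta\in(0,1)$. Let $r_m$ be the fraction of the subsets of $\{1,\ldots,N\}$ of size $m$ that are reproducing, and set

$$
\widehat\Psi(v)=\frac1N\sum_{m=0}^{N-1}r_m(1-v)^{m-N},\tag{4}
$$

where terms with $r_m=0$ are omitted. If $s_N^*<N$, let $\hat\epsilon$ be the only solution in $(0,1)$ of $\widehat\Psi(v)=1/\beta$; otherwise let $\hat\epsilon=1$. Then $\mathbb P^N\{V(z_N^*)>\hat\epsilon\}\le\beta$ for every $\mathbb P$. Moreover, $\hat\epsilon\le\epsilon(s_N^*)$ on every sample, with strict inequality exactly when the sample has more than one support set. □

Here support sets are distinguished by their indices. Computing the $r_m$ may require an exhaustive enumeration, but lower bounds on them also give a valid certificate. There is no conflict with the tightness results of Paccagnan and Tirlea (2026) and Calafiore (2026), since $\hat\epsilon$ uses more information than $s_N^*$.

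Theorem 1 is proved in Section 2 and Proposition 1 in Section 3. The only outside tools are Fubini's theorem and Markov's inequality.

¹ As usual, measurability is taken for granted. It suffices that $\{(\delta_1,\ldots,\delta_m,\delta):M_m(\delta_1,\ldots,\delta_m)\in\mathcal Z_\delta\}$ be measurable for each $m$.

## 2. PROOF OF THEOREM 1

Assumption 1 enters through two facts.

**(a)** *If $I$ is reproducing, then $z_I\in\mathcal Z_{\delta_j}$ for all $j\notin I$.* Otherwise, (i) and (iii) would give $z_N^*\ne z_I$.

**(b)** *If $S$ is reproducing and $I\supseteq S$, then $I$ is reproducing.* By (a), $z_S$ is suitable for every $\delta_j$ with $j\in I\setminus S$, so (i) and (ii) give $z_I=z_S=z_N^*$.

For each proper subset $I$ of $\{1,\ldots,N\}$, define

$$
W_I=\begin{cases}(1-V(z_I))^{|I|-N}&\text{if $I$ is reproducing,}\\ 0&\text{otherwise.}\end{cases}
$$

Condition on the scenarios indexed by $I$. This fixes $z_I$, and each of the other $N-|I|$ scenarios independently finds $z_I$ suitable with probability $1-V(z_I)$. By (a), the conditional probability that $I$ is reproducing is therefore at most $(1-V(z_I))^{N-|I|}$. Hence the conditional mean of $W_I$ is at most $1$ (it is $0$ when $V(z_I)=1$), and so $\mathbb E[W_I]\le1$. The average

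$$
W=\frac1N\sum_{m=0}^{N-1}\binom Nm^{-1}\sum_{|I|=m}W_I\tag{5}
$$

thus satisfies $\mathbb E[W]\le1$.

Now take any sample for which $V(z_N^*)>\epsilon(s_N^*)$, and write $v=V(z_N^*)$ and $k=s_N^*$. Since $\epsilon(N)=1$, we have $k<N$. Let $S$ be any support set of size $k$. For $k\le m<N$, the fraction of the sets $I$ of size $m$ that contain $S$ is

$$
\binom{N-k}{m-k}\Big/\binom Nm=\binom mk\Big/\binom Nk.\tag{6}
$$

By (b), each of these sets has $z_I=z_N^*$, and hence $W_I=(1-v)^{m-N}$. Keeping only these terms in (5) gives

$$
W\ge\Psi_k(v)>\Psi_k(\epsilon(k))=1/\beta .
$$

By Markov's inequality,

$$
\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\mathbb P^N\{W>1/\beta\}\le\beta\,\mathbb E[W]\le\beta .
$$

This proves the theorem. □

The set $S$ serves only to check an inequality at one fixed sample and does not appear in $W$. Its choice therefore need not be measurable, symmetric or coherent across samples.

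**Remark 1** (compression functions). The same proof gives Theorem 4 of Campi and Garatti (2023), the statement reproved by Paccagnan and Tirlea (2026), whether or not $\mathbb P$ has atoms. There, a map $c$ sends each finite multiset $U$ to a sub-multiset, and satisfies $c(U')=c(U)$ whenever $c(U)\subseteq U'\subseteq U$. Let $U$ be the multiset of the $N$ scenarios, and let $T+\delta$ denote $T$ with one more copy of $\delta$. With all quantities assumed measurable, the claim is that

$$
\phi=\mathbb P\{\delta:c(c(U)+\delta)\ne c(U)\}
$$

exceeds $\epsilon(|c(U)|)$ with probability at most $\beta$.

To see this, let $U_I$ be the multiset of the scenarios indexed by $I$, and put $z_I=c(U_I)$ and $\mathcal Z_\delta=\{T:c(T+\delta)=T\}$. Then $z_N^*=c(U)$ and $V(z_N^*)=\phi$. If $I$ is reproducing and $j\notin I$, then $c(U)\subseteq U_I$, so $c(U)\subseteq c(U)+\delta_j\subseteq U$, which gives (a). If $S$ is any index set with $U_S=c(U)$, then $c(U)\subseteq U_I\subseteq U$ for all $I\supseteq S$, so all these $I$ are reproducing. The proof above now applies with this $S$ and $k=|c(U)|$. □

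## 3. PROOF OF PROPOSITION 1

If $s_N^*=N$, the full index set is the only support set and $\hat\epsilon=\epsilon(N)=1$, a value that the risk cannot exceed. It remains to consider samples with $k=s_N^*<N$.

For such samples $r_k>0$. Thus $\widehat\Psi$ is continuous and strictly increasing on $[0,1)$, is at most $1$ at $v=0$, and diverges as $v\to1$, so $\hat\epsilon$ is well defined. Every reproducing $I$ has $V(z_I)=V(z_N^*)$, so (5) reads $W=\widehat\Psi(V(z_N^*))$. Consequently, $V(z_N^*)>\hat\epsilon$ implies $W>1/\beta$, an event of probability at most $\beta$ by Section 2.

To compare the two bounds, take a support set $S$ of size $k$. By (b) and (6),

$$
r_m\ge\binom mk\Big/\binom Nk,\qquad m=k,\ldots,N-1,\tag{7}
$$

while $r_m=0$ for $m<k$. Hence $\widehat\Psi\ge\Psi_k$ and $\hat\epsilon\le\epsilon(k)$.

Every reproducing set contains a support set, obtained by deleting elements for as long as the set stays reproducing. If $S$ is the only support set, the reproducing sets are therefore exactly its supersets. Then (7) holds with equality, and $\hat\epsilon=\epsilon(k)$.

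Suppose instead that there is another support set $S'$. It cannot contain $S$, since otherwise, by (b), an element of $S'\setminus S$ could be deleted from it. So $k\le|S'|<N$, and $S'$ is a reproducing set not counted in (6). Inequality (7) is then strict for $m=|S'|$, which gives $\widehat\Psi>\Psi_k$ on $[0,1)$ and $\hat\epsilon<\epsilon(k)$. □
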